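# The Modulus of Constraint Nondegeneracy on Chordal Graphs and Algebraic Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi proved that the positive semidefinite completions of a partial positive definite matrix on a chordal graph $G$ are all constraint nondegenerate. We ask how close to degeneracy they can come. We measure this by a modulus between $0$ and $1$, defined in the metric of the maximum determinant completion. For every chordal graph on $n\ge2$ vertices and all partial positive definite data, the modulus is at least $1-\cos(\pi/n)$. This constant is sharp for every $n$ and does not depend on the data. When the data are ones on the diagonal and zeros on the edges, we find the least modulus for each chordal graph with an edge: it is half the least algebraic connectivity of an induced tree.

**Key words:** Algebraic connectivity, chordal graph, constraint nondegeneracy, matrix completion, semidefinite programming.

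**AMS subject classifications.** 15A83, 90C22, 90C31, 05C50

## 1 Introduction

Let $G=(V,E)$ be a simple graph on $n$ vertices. A *$G$-partial matrix* $A$ prescribes the entries of a real symmetric matrix on the diagonal and on $E$. It is *partial positive (semi)definite* if its submatrix on every clique is positive (semi)definite. We write $\mathcal C_A$ for the set of its positive semidefinite completions. Grone, Johnson, Sá and Wolkowicz [9] showed that all partial positive definite data admit positive definite completions exactly when $G$ is *chordal*, that is, has no induced cycle of length at least four.

Qi [14] found a second characterization: the chordal graphs are those for which all positive semidefinite completions of such data are *constraint nondegenerate* in the sense of semidefinite programming (SDP). Sekiguchi and Tanigawa [15, Prop. 4.6] recently extended the nondegeneracy to complex symmetric completions. For singular data on chordal graphs, the minimal face and the singularity degree were determined in [5, 16].

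These results decide whether a certain linear map is injective. Stability estimates depend on its least singular value, so it is natural to ask:

> *How close to degeneracy can a completion on a chordal graph be, and which feature of the graph decides this?*

We study a modulus $\nu(X)\in[0,1]$ that vanishes precisely at the degenerate completions $X$. Our first result (Theorem 3.3) states that for chordal $G$ with $n\ge2$, partial positive definite $A$ and $X\in\mathcal C_A$,
$$\nu(X)\ \ge\ 1-\cos\frac{\pi}{n}.$$
Equality occurs on a path. The bound is unaffected by large cliques, nearly singular data or low rank.

Our second result (Theorem 4.3) concerns correlation matrices with zeros prescribed on the edges of a chordal graph with $E\neq\emptyset$. For these,
$$\min_X\nu(X)=\tfrac12\min\{a(T): T\text{ is an induced tree of }G\text{ with at least one edge}\},$$
where $a(T)$ is the second smallest Laplacian eigenvalue, Fiedler's algebraic connectivity [7]. A matrix of zeros and ones attains the minimum.

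The nearest quantitative work known to us is in rigidity theory. Jordán and Tanigawa [12] and Lew, Nevo, Peled and Raz [13] study the spectral gap of the stiffness matrix of the *best* framework on a graph. Here the *worst* configuration has to be controlled.

Section 2 defines the modulus. Sections 3 and 4 prove the two main results. Section 5 applies the first to completions of bounded rank and to singular data, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_2$ is the spectral norm. $\mathcal S^G$ is the space of symmetric matrices supported on the diagonal and $E$, and $\pi_G$ is the orthogonal projection onto it. Partial matrices are identified with elements of $\mathcal S^G$. $\Pi_U$ is the orthogonal projector onto a subspace $U$. For $D\subseteq V$, $N(D)$ is the set of vertices outside $D$ with a neighbour in $D$, and $N[v]:=N(v)\cup\{v\}$.

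## 2 A Modulus for Constraint Nondegeneracy

By [1, Thm. 6], a completion $X\in\mathcal C_A$ is constraint nondegenerate if and only if
$$Z\in\mathcal S^G,\quad XZ=0\quad\Longrightarrow\quad Z=0. \tag{1}$$
To quantify (1) we need a metric adapted to the data. In the Frobenius metric, the least singular value of $Z\mapsto XZ$ can be arbitrarily small even for a complete graph, where there is nothing to complete.

Suppose $A$ has a positive definite completion. It then has a unique positive definite completion $\widehat X$ of maximum determinant, and $\widehat X^{-1}\in\mathcal S^G$ [9]. This matrix is the analytic centre of $\mathcal C_A$, and we work in coordinates in which it is the identity.

**Definition 2.1** *The modulus of nondegeneracy of $X\in\mathcal C_A$ is*
$$\nu(X):=\min_{0\ne Z\in\mathcal S^G}\frac{\operatorname{tr}(ZXZ\widehat X)}{\operatorname{tr}(Z\widehat XZ\widehat X)}. \tag{2}$$

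The numerator is $\|X^{1/2}Z\widehat X^{1/2}\|^2$, so $\nu(X)>0$ is equivalent to (1). The denominator is the Hessian form of $-\log\det$ at $\widehat X^{-1}$. The modulus is invariant under diagonal scaling, and $\nu(\widehat X)=1$. Since $\widehat X^{-1}\in\mathcal S^G$, every $X\in\mathcal C_A$ satisfies
$$\operatorname{tr}(\widehat X^{-1}X)=n,\qquad\text{and hence}\qquad X\preceq n\widehat X. \tag{3}$$
The choice $Z=\widehat X^{-1}$ therefore shows that $\nu(X)\le1$.

## 3 The Sharp Bound on Chordal Graphs

Until Theorem 3.3, $G$ is connected and chordal, $A$ is partial positive definite, and $C$ is a nonempty clique.

A chordal graph that is not complete has two nonadjacent simplicial vertices [4]. We can therefore order $V$ so that $C$ comes first and the set $N^-(v)$ of earlier neighbours of each vertex $v$ is a clique.

Let $v\notin C$. If $N^-(v)\subseteq C$, call $v$ a *top* vertex. Otherwise call the last vertex $u$ of $N^-(v)$ its *parent*, and note that $N^-(v)\subseteq N^-(u)\cup\{u\}$. This defines a rooted forest on $V\setminus C$. Let $\operatorname{anc}(v)$ be the set of proper ancestors of $v$.

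By induction, each earlier neighbour of $v$ is an ancestor of $v$ or an earlier neighbour of its top vertex. Thus the trees of the forest span the components of $G-C$, and
$$N^-(v)=N(D)\quad\text{if $v$ is the top vertex of the component $D$.} \tag{4}$$

Write $\widehat X=\Gamma^T\Gamma$, where $\Gamma$ is square with columns $g_v$. Put $H_K:=\operatorname{span}\{g_v:v\in K\}$. For $v\notin C$ define
$$W_v:=H_{N^-(v)},\qquad U_v:=H_{N^-(v)\cup\{v\}},$$
and let $\varepsilon_v$ be a unit vector of $U_v$ orthogonal to $W_v$. Then
$$\mathbb R^n=H_C\oplus\bigoplus_{v\notin C}\mathbb R\varepsilon_v\quad\text{is an orthogonal decomposition.} \tag{5}$$
Indeed, for the Gram vectors of any positive definite completion, the determinant is the product of the squared distances from each vector to the span of the earlier ones. Each factor is at most the squared distance to the span of its earlier neighbours, which depends only on $A$. All these bounds are attained by constructing the vectors in order, each with a new orthogonal direction. So they are all attained by $\widehat X$, which gives (5).

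The first lemma reduces (2) to an inequality for numbers on the forest. Its proof borrows the body-and-hinge picture from rigidity theory: each clique undergoes a prescribed deformation together with an infinitesimal rotation.

**Lemma 3.1** *Let $X\in\mathcal C_A$, $Z\in\mathcal S^G$ and $q:=\operatorname{tr}(Z\widehat XZ\widehat X)$. There are nonnegative numbers $B$ and $x_v,y_v,d_v$ ($v\notin C$) such that*
$$2B+\sum_{v\notin C}(2y_v^2+d_v^2)\le q, \tag{6}$$
$$x_v^2+\sum_{u\in\operatorname{anc}(v)}x_u^2\ \le\ B+\sum_{u\in\operatorname{anc}(v)}\big(y_u^2+\tfrac12d_u^2\big)\qquad(v\notin C), \tag{7}$$
*and, with $t_v:=x_v+2y_v+\sum_{u\in\operatorname{anc}(v)}(x_u+y_u)$,*
$$q^2\le\operatorname{tr}(ZXZ\widehat X)\Big(2B+\sum_{v\notin C}(t_v^2+d_v^2)\Big). \tag{8}$$
*Moreover, $x_v=0$ whenever $N^-(v)=C$.*

**Proof.** Put $Y:=X^{1/2}\Gamma^{-1}$, $M:=\Gamma Z\Gamma^T$ and $M_U:=\Pi_UM\Pi_U$. Then
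$$q=\|M\|^2,\qquad \operatorname{tr}(ZXZ\widehat X)=\|YM\|^2.$$
Since $X$ and $\widehat X$ agree on every clique $K$, the map $Y$ is isometric on $H_K$.

Say that a linear map $L$ *fits* a subspace $U$ with $\Theta$ if $\Theta$ is skew-symmetric and
$$L\Pi_U=YM_U+\Theta Y\Pi_U.$$
We define $L$ on the summands of (5), in order, so that it fits $H_C$ and every $U_v$.

*Step 1: construction.* On $H_C$ let $L=YM_{H_C}$, which fits with $\Theta=0$. Now let $v\notin C$ and abbreviate $W=W_v$, $\varepsilon=\varepsilon_v$. Let $U=U_u$ if $v$ has parent $u$, and let $U=H_C$ if $v$ is a top vertex. Then $W\subseteq U$, and $L$ already fits $U$ with some $\Theta$. Put
$$F:=(\Pi_U-\Pi_W)M\Pi_W,\qquad \Theta':=\Theta+Y(F-F^T)Y^T.$$
We have $M_U\Pi_W=M_W+F$. As $Y$ is isometric on $U$, we also have $\Theta'Y\Pi_W=\Theta Y\Pi_W+YF$. Hence $L$ fits $W$ with $\Theta'$.

Next let $\eta:=\Pi_WM\varepsilon$ and $\delta:=\varepsilon^TM\varepsilon$, so that
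$$M_{U_v}=M_W+\eta\varepsilon^T+\varepsilon\eta^T+\delta\varepsilon\varepsilon^T.$$
Define
$$L\varepsilon:=Y(2\eta+\delta\varepsilon)+\Theta'Y\varepsilon,\qquad \Theta_v:=\Theta'+Y(\eta\varepsilon^T-\varepsilon\eta^T)Y^T.$$
Evaluating on $W$ and on $\varepsilon$, and using that $Y$ is isometric on $U_v$, shows that $L$ fits $U_v$ with $\Theta_v$.

*Step 2: norms.* Set
$$B:=\tfrac12\|M_{H_C}\|^2,\qquad x_v:=\|F\|,\qquad y_v:=\|\eta\|,\qquad d_v:=|\delta|.$$
If $N^-(v)=C$, then $W=U$ and $x_v=0$. By (5), the terms on the left of (6) are squared norms of mutually orthogonal blocks of $M$, which proves (6). Furthermore,
$$\|M_W\|^2+2x_v^2\le\|M_U\|^2,\qquad \|M_{U_v}\|^2=\|M_W\|^2+2y_v^2+d_v^2.$$
Telescoping from the top vertex down to $v$ gives (7).

The matrix $F$ vanishes on $W^\perp$ and maps $W$ into $W^\perp$, so $\|F-F^T\|_2=\|F\|_2\le x_v$. Likewise $\|\eta\varepsilon^T-\varepsilon\eta^T\|_2=y_v$. Multiplying by $Y$ on the left and $Y^T$ on the right preserves these two norms. By induction,
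$$\|\Theta'\|_2\le x_v+\sum_{u\in\operatorname{anc}(v)}(x_u+y_u).$$
Both $Y\eta$ and $\Theta'Y\varepsilon$ are orthogonal to the unit vector $Y\varepsilon$. Thus $\|L\varepsilon\|^2\le t_v^2+d_v^2$, and (5) yields
$$\|L\|^2\le2B+\sum_{v\notin C}(t_v^2+d_v^2).$$

*Step 3: duality.* If $i,j$ are equal or adjacent, then $g_i,g_j$ lie in a common subspace $H_C$ or $U_v$. The skew-symmetric term cancels on symmetrizing, so
$$\langle Yg_i,Lg_j\rangle+\langle Yg_j,Lg_i\rangle=2g_i^TMg_j.$$
Multiplying by $Z_{ij}/2$ and summing gives $\langle YM,L\rangle=\|M\|^2=q$. The Cauchy–Schwarz inequality now gives (8). □

Write $\Lambda_m:=1/(1-\cos(\pi/m))$, which increases with $m\geq 2$. The next proof uses the sine weights of the discrete Wirtinger inequalities [6].

**Lemma 3.2** *Let $m\ge3$ be an integer and $K:=\lfloor(m-1)/2\rfloor$. Let $D$ be a component of $G-C$ with $|D|\le K$. If $m$ is odd, assume that $N(D)=C$. Then the numbers of Lemma 3.1 satisfy*
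$$\sum_{v\in D}(t_v^2+d_v^2)\le\frac{|D|}{K}(\Lambda_m-1)B+\Lambda_m\sum_{v\in D}(2y_v^2+d_v^2).$$

**Proof.** *Step 1: reduction to a path.* Choose a vertex of $D$ at which $t_v$ is largest. Index the forest path from the top vertex to it by $1,\dots,\ell$. If $\ell<K$, extend the sequences $x_j,y_j,d_j$ to length $K$ by setting $x_{\ell+1}:=y_\ell$ and all other new terms to zero. Inequality (7) remains true for the extended path. The numbers
$$t_j=x_1+\sum_{i=1}^{j-1}(x_{i+1}+y_i)+2y_j$$
all equal the maximum $t_\ell$ when $j\ge\ell$. Comparing averages, we get
$$\sum_{v\in D}t_v^2\le\frac{|D|}K\sum_{j=1}^Kt_j^2. \tag{9}$$

*Step 2: the path.* Put $\theta:=\pi/m$ and $\Lambda:=\Lambda_m$. Let $s_j:=\sin j\theta$ if $m$ is odd and $s_j:=\sin(j+\frac12)\theta$ if $m$ is even. Let $w_j:=(s_j-s_{j-1})/2$. Then $w_{K+1}=0$ and $w_j-w_{j+1}=s_j/\Lambda$. Hence $w_1>\dots>w_K>0$ and
$$\sum_{j=i}^Ks_j=\Lambda w_i,\qquad s_j=s_0+2\sum_{i=1}^jw_i.$$
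By the Cauchy–Schwarz inequality,
$$t_j^2\le s_j\Big(\frac{x_1^2}{s_0}+\sum_{i=1}^{j-1}\frac{x_{i+1}^2+y_i^2}{w_i}+\frac{2y_j^2}{w_j}\Big).$$
For odd $m$ the first term is omitted, since $x_1=0$ by (4). For even $m$ we have $\Lambda w_1/s_0=\Lambda\cos\theta=\Lambda-1$. With $c_0:=1$ and $c_i:=s_i/w_i$, summation over $j$ gives in both cases
$$\sum_{j=1}^Kt_j^2\le\sum_{i=0}^{K-1}(\Lambda-c_i)x_{i+1}^2+\sum_{i=1}^K(\Lambda+c_i)y_i^2.$$
Here $c_0\le c_1\le\dots\le c_K=\Lambda$, so the coefficients $\Lambda-c_i$ are nonnegative and nonincreasing. By Abel summation and (7), the first sum on the right is at most
$$(\Lambda-1)B+\sum_{i=1}^{K}(\Lambda-c_i)\big(y_i^2+\tfrac12d_i^2\big).$$
Consequently
$$\sum_{j=1}^Kt_j^2\le(\Lambda-1)B+\sum_{v\in D}\big(2\Lambda y_v^2+(\Lambda-1)d_v^2\big).$$
Insert this into (9) and add $\sum_{v\in D}d_v^2$. □

It remains to choose $C$ near the middle of the graph.

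**Theorem 3.3** *Let $G$ be a chordal graph on $n\ge2$ vertices and let $A$ be $G$-partial positive definite. Then*
$$\nu(X)\ge1-\cos\frac\pi n\qquad\text{for every }X\in\mathcal C_A.$$

**Proof.** The matrices $Z$ and $\widehat X$ are block diagonal with respect to the components of $G$, so both traces in (2) split over the components. An isolated vertex has ratio $1$. We may thus assume that $G$ is connected. We may also assume that it is not complete, since otherwise $X=\widehat X$.

There is a clique $C$ such that every component of $G-C$ has fewer than $n/2$ vertices (compare [8]). To see this, choose a nonempty clique that minimizes the size of a largest component $D$. Suppose $|D|\ge n/2$, and let $v$ be its top vertex. By (4), $N(D)\cup\{v\}$ is a clique. Its removal leaves components that lie in $D\setminus\{v\}$ or have at most $n-|D|-1<n/2$ vertices, a contradiction. By enlarging $C$ we may assume $|C|\ge2$.

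Fix $Z\ne0$, and for each component $D$ put
$$e_D:=\sum_{v\in D}(t_v^2+d_v^2)-\Lambda_n\sum_{v\in D}(2y_v^2+d_v^2).$$
It suffices to show, for some choice of $C$, that
$$\sum_De_D\le2(\Lambda_n-1)B. \tag{10}$$
Indeed, (6) and (10) bound the last factor of (8) by $\Lambda_nq$. Whenever Lemma 3.2 applies with $m\le n$, it gives $e_D\le(|D|/K)(\Lambda_m-1)B$.

*Case 1: $n$ is even.* Take $m=n$. Each component has at most $K=n/2-1$ vertices, and together they have at most $n-2=2K$. This gives (10).

*Case 2: $n$ is odd and every component has at most $(n-3)/2$ vertices.* Then $n\ge5$. With $m=n-1$ and $K=(n-3)/2$ we obtain
$$\sum_De_D\le2\,\frac{n-2}{n-3}\,(\Lambda_{n-1}-1)B.$$
Now $\Lambda_m-1=1/(\sec(\pi/m)-1)$, and $(\sec x-1)/x^2$ increases on $(0,\pi/2)$. Hence, for $n\ge5$,
$$\frac{\Lambda_n-1}{\Lambda_{n-1}-1}\ge\frac{n^2}{(n-1)^2}\ge\frac{n-2}{n-3},$$
and (10) follows.

*Case 3: $n$ is odd and some component $D$ has $(n-1)/2$ vertices.* Replace $C$ by $N(D)$ before applying Lemma 3.1. Then $D$ is still a component, and $m=n$ gives $e_D\le(\Lambda_n-1)B$. The other components, if any, have $(n+1)/2-|C|$ vertices in total. If $|C|=1$, each has neighbourhood $C$ and we use $m=n$ for them. If $|C|\ge2$, we use $m=n-1$. Either way their total size is at most the corresponding $K$, so they contribute at most $(\Lambda_n-1)B$. This proves (10). □

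The constant cannot be improved for any $n$.

**Example 3.4** Let $G$ be the path $1,2,\dots,n$ and $A=\pi_G(I)$, so that $\widehat X=I$. Let $X_{ij}=1$ if $i-j$ is even and $X_{ij}=0$ otherwise. Let $Z$ have zero diagonal and $Z_{i,i+1}=z_i:=(-1)^i\sin(i\pi/n)$. Then
$$\frac{\operatorname{tr}(ZXZ)}{\|Z\|^2}=\frac{\sum_{i=1}^n(z_{i-1}+z_i)^2}{2\sum_{i=1}^{n-1}z_i^2}=1-\cos\frac\pi n.$$

Chordality cannot be dropped, as Qi's characterization leads one to expect. The following witness has a positive definite completion, so that $\nu$ is defined.

**Example 3.5** Let $1,\dots,k$ be an induced cycle of $G$ with $k\ge4$. Put $X_{ij}=\cos(2\pi(i-j)/k)$ on the cycle, extend $X$ by an identity block, and let $A=\pi_G(X)$. The number $\cos(2\pi/k)$ is a convex combination of $\cos(2\pi j/k)$, $0\le j<k$, with all weights positive. The same combination of the circulants $[\cos(2\pi j(i-l)/k)]_{i,l}$ gives a positive definite completion on the cycle. However, $XZ=0$ when $Z$ is supported on the cycle and equals there its adjacency matrix minus $2\cos(2\pi/k)I$. Thus $\nu(X)=0$.

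Lemma 3.1 gives more when the forest is shallow.

**Corollary 3.6** *Let $G$ be connected and chordal, and let $A$ be partial positive definite. For any nonempty clique $C$ and associated forest, put $h_v:=1+|\operatorname{anc}(v)|$. Then every $X\in\mathcal C_A$ satisfies*
$$\frac1{\nu(X)}\le1+\sum_{v\notin C}(2h_v+1).$$

**Proof.** Counting $y_v$ twice, $t_v$ is a sum of $2h_v+1$ terms. By (6) and (7), their squares add up to at most $q$. Hence $t_v^2\le(2h_v+1)q$. Substitute this into (8) and use (6). □

## 4 Prescribed Zeros and Algebraic Connectivity

Now let $A=\pi_G(I)$, so that $\widehat X=I$. The completions are the Gram matrices of unit vectors $p_v$ with $p_u\perp p_v$ for $uv\in E$. Let $\tau(G)$ be the least value of $a(T)$ over the induced trees $T$ of $G$ with at least one edge. A single edge shows that $\tau(G)\le2$.

For a tree $T$, the number $a(T)$ is the least eigenvalue of $\partial^T\partial$, where $\partial$ is an oriented vertex-edge incidence matrix. Thus every flow $f$ on $T$, with vector of net outflows $\partial f$, satisfies
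$$\|\partial f\|^2\ge a(T)\|f\|^2, \tag{11}$$
with equality for some $f\ne0$.

**Lemma 4.1** *Let $G$ be chordal. Label the nodes of a tree by vertices of $G$ so that adjacent nodes have adjacent labels, and nodes at distance two have distinct nonadjacent labels. Then the labelling is an isomorphism onto an induced tree of $G$.*

**Proof.** Otherwise choose two nodes at distance at least two whose labels are equal or adjacent, with their distance as small as possible. This distance is at least three. The labels are not equal, since moving one node a step towards the other would give a closer pair. The labels along the path between the nodes therefore form an induced cycle of length at least four, a contradiction. □

Chordal graphs are perfect. We use the theorem that, in a perfect graph, a nonnegative vector whose sum on each clique is at most one is a convex combination of incidence vectors of stable sets [3]. Its application to squared inner products follows [10].

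**Lemma 4.2** *Let $H$ be a chordal graph whose vertex set is partitioned into a set $J$ and a clique $K$. Let $p_w$ be unit vectors that are orthogonal on the edges of $H$, and let $h_w>0$ for $w\in J$. For $u\in K$ put*
$$m_u:=1+\max\Big\{\sum_{w\in S}h_w: S\subseteq J\setminus N(u)\text{ is stable}\Big\}.$$
*Then all real numbers $z_w$ satisfy*
$$\Big\|\sum_{w\in J\cup K}z_wp_w\Big\|^2\ \ge\ \sum_{u\in K}\frac{z_u^2}{m_u}-\sum_{w\in J}\frac{z_w^2}{h_w}.$$

**Proof.** Put $r:=\sum_wz_wp_w$, $\sigma:=\sum_{u\in K}z_u^2/m_u$ and $x:=\sum_{u\in K}(z_u/m_u)p_u$. We may assume $\sigma>0$.

By Bessel's inequality, the numbers $\langle x,p_w\rangle^2/\|x\|^2$ sum to at most one on each clique. They sum to exactly one on $K$. They are therefore a convex combination of incidence vectors of stable sets, each containing exactly one vertex of $K$. A stable set containing $u\in K$ has $h$-weight at most $m_u-1$ in $J$. Hence
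$$\sum_{w\in J}h_w\langle x,p_w\rangle^2\le\sum_{u\in K}(m_u-1)\langle x,p_u\rangle^2=\sigma-\|x\|^2.$$
The Cauchy–Schwarz inequality gives
$$\sigma=\langle x,r\rangle-\sum_{w\in J}z_w\langle x,p_w\rangle\le\sigma^{1/2}\Big(\|r\|^2+\sum_{w\in J}\frac{z_w^2}{h_w}\Big)^{1/2},$$
which is the assertion. □

We shall apply this lemma to every neighbourhood of $G$. The weights come from the leaf elimination used to locate eigenvalues of trees (see [11]), with a maximization over stable sets inserted at each step.

**Theorem 4.3** *Let $G$ be a chordal graph with at least one edge, and let $A=\pi_G(I)$. Then*
$$\min_{X\in\mathcal C_A}\nu(X)=\tfrac12\tau(G),$$
*and the minimum is attained by a matrix of zeros and ones.*

**Proof.** Since $p_v$ is orthogonal to the vectors of its neighbours,
$$\operatorname{tr}(ZXZ)=\sum_vZ_{vv}^2+\Phi(Z),\qquad \Phi(Z):=\sum_v\Big\|\sum_{u\in N(v)}Z_{uv}p_u\Big\|^2,$$
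while $\|Z\|^2=\sum_vZ_{vv}^2+2\sum_{uv\in E}Z_{uv}^2$.

Let $T$ attain $\tau(G)$. Give its two colour classes two different coordinate vectors, and give every other vertex a coordinate vector of its own. Orient $T$ from one class to the other. If $Z$ is supported on the edges of $T$ and equals $f$ there, then $\Phi(Z)=\|\partial f\|^2$. The equality case of (11) gives $\nu(X)\le\tau(G)/2$.

For the reverse inequality, fix any $X\in\mathcal C_A$ and $0<t<\tau(G)$. As $t<2$, it is enough to prove
$$\Phi(Z)\ge t\sum_{uv\in E}Z_{uv}^2. \tag{12}$$

*Step 1: directing edges.* We direct edges one at a time, giving each directed edge $w\to v$ a weight $h(w,v)>0$. Call an ordered pair $(v,u)$ of adjacent vertices *ready* if $w\to v$ for every $w\in N(v)\setminus N[u]$. For a ready pair define
$$m(v,u):=1+\max\Big\{\sum_{w\in S}h(w,v):S\subseteq N(v)\setminus N[u]\text{ is stable}\Big\}. \tag{13}$$
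As long as some undirected edge $vu$ has $(v,u)$ ready and $1/m(v,u)>t$, direct it as $v\to u$ and set
$$\frac1{h(v,u)}:=\frac1{m(v,u)}-t. \tag{14}$$
Once defined, directions and values never change.

*Step 2: a tree for each ready pair.* Define a labelled rooted tree $T(v,u)$ recursively. Its root has label $v$ and is joined to the roots of disjoint copies of $T(w,v)$, where $w$ runs over a maximizing set $S$ in (13).

We claim that $T(v,u)$ carries a flow $f$ such that, when one further unit leaves the root, the sum of the squared net outflows minus $t\|f\|^2$ is $1/m(v,u)$. Write $m=m(v,u)$ and $h_w=h(w,v)$. Send $h_w/m$ from each $w\in S$ to $v$, and scale the inductively given flow in $T(w,v)$ by the same factor. The net outflow at the root is $1-\sum_Sh_w/m=1/m$. By (14), the quantity in question is
$$\frac1{m^2}+\sum_{w\in S}\frac{h_w^2}{m^2}\Big(\frac1{m(w,v)}-t\Big)=\frac{1+\sum_Sh_w}{m^2}=\frac1m.$$

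*Step 3: the edges left undirected.* After the process has stopped, let $v_0,\dots,v_k$, $k\ge1$, be maximal among the induced paths of $G$ consisting of undirected edges.

Consider $w\in N(v_0)\setminus N[v_1]$. The edge $wv_0$ is directed, since otherwise Lemma 4.1 would extend the path. Its direction is not $v_0\to w$, as that would have required $v_1\to v_0$. Thus $(v_0,v_1)$ is ready, and likewise $(v_k,v_{k-1})$. Since the process has stopped,
$$1/m(v_0,v_1)\le t,\qquad 1/m(v_k,v_{k-1})\le t.$$

Attach $T(v_0,v_1)$ and $T(v_k,v_{k-1})$ by identifying their roots with the ends of the path. By Lemma 4.1 the result is an induced tree of $G$. Send one unit from $v_0$ to $v_k$, and use the flows of Step 2 in the attached trees, reversing the second. Since $t<\tau(G)$, inequality (11) gives
$$\frac1{m(v_0,v_1)}+\frac1{m(v_k,v_{k-1})}-kt>0.$$
This forces $k=1$. Every undirected edge $vu$ lies in such a maximal path. So both $(v,u)$ and $(u,v)$ are ready, and
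$$\frac1{m(v,u)}+\frac1{m(u,v)}>t. \tag{15}$$

*Step 4: summation.* For a vertex $v$, let $J:=\{w:w\to v\}$ and $K:=N(v)\setminus J$. Every pair $(v,u)$ with $u\in K$ is ready, so $N(v)\setminus N[u]\subseteq J$. In particular $K$ is a clique. Lemma 4.2 applies to the subgraph induced by $N(v)$, with $z_w=Z_{wv}$, $h_w=h(w,v)$ and $m_u=m(v,u)$.

Add the resulting inequalities over $v$. The left sides sum to $\Phi(Z)$. On the right, $Z_{uv}^2$ has coefficient $t$ for a directed edge, by (14), and a larger coefficient for an undirected edge, by (15). This proves (12). □

For example, all induced trees of a band graph are paths. Its least modulus for prescribed zeros is therefore $1-\cos(\pi/\ell)$, where $\ell\geq2$ is the number of vertices of a longest induced path.

The formula of Theorem 4.3 does not extend to other data, even on trees.

**Example 4.4** Let $k\geq2$ be even and let $G$ have edges $0u_i$ and $u_iw_i$, $1\le i\le k$. Then $\tau(G)=a(G)=(3-\sqrt5)/2$, independently of $k$.

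Take instead the data with unit diagonal, $A_{0u_i}=1/\sqrt2$ and $A_{u_iw_i}=0$. In terms of coordinate vectors, $\widehat X$ is the Gram matrix of $e_0$, $(e_0+e_{u_i})/\sqrt2$ and $e_{w_i}$. Let $X$ be the Gram matrix of
$$p_0=(1,0),\qquad p_{u_i}=\tfrac1{\sqrt2}\big(1,(-1)^i\big),\qquad p_{w_i}=\tfrac1{\sqrt2}\big(1,-(-1)^i\big).$$
Let $Z_{u_iw_i}=Z_{w_iu_i}=1$ and $Z_{00}=-k/2$, with all other entries zero. The numerator in (2) is $3k/2$ and the denominator is $2k+k^2/4$. Together with Corollary 3.6 for $C=\{0\}$, this gives
$$\frac1{8k+1}\le\nu(X)\le\frac6{k+8}.$$

## 5 Consequences for Stability

A completion of rank at most $r$ has the form $P^TP$ with $P\in\mathbb R^{r\times n}$. Nondegeneracy means that the linearized constraint
$$\pi_G(P^TQ+Q^TP)=\Delta \tag{16}$$
has a solution $Q$ for every $\Delta\in\mathcal S^G$. This is the regularity condition used for Burer–Monteiro factorizations in [2]. The modulus determines how large $Q$ must be. Let
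$$\|\Delta\|_A:=\max\{\langle Z,\Delta\rangle:Z\in\mathcal S^G,\ \operatorname{tr}(Z\widehat XZ\widehat X)\le1\}.$$

**Proposition 5.1** *Let $G$ be chordal with $n\ge2$, let $A$ be partial positive definite, and let $X=P^TP\in\mathcal C_A$.*

*(i) The least $\kappa$ such that (16) always has a solution with $\|Q\widehat X^{-1/2}\|\le\kappa\|\Delta\|_A$ is $1/(2\sqrt{\nu(X)})$. It is at most $n/4$.*

*(ii) Suppose that $A$ and another $G$-partial matrix $A'$ have unit diagonal, and that all their clique submatrices are $\succeq\lambda I$, where $\lambda>0$. Then there is $P'$ of the same size as $P$ with $P'^TP'\in\mathcal C_{A'}$ and*
$$\|P'-P\|\le\frac{n^{5/2}}{4\lambda}\|A'-A\|.$$

**Proof.** (i) The adjoint of the map in (16) is $Z\mapsto2PZ$. In the dual norms its least singular value is $2\sqrt{\nu(X)}$, by (2). Theorem 3.3 and $1-\cos(\pi/n)\ge4/n^2$ give the bound.

(ii) Consider any data on the segment from $A$ to $A'$. Applying (5) to each component gives an orthonormal basis of vectors $\Gamma b$ in which every $b$ is supported on a clique. Then $\|b\|^2\le1/\lambda$ and $\widehat X^{-1}=\sum bb^T$. As $\operatorname{tr}\widehat X=n$, we get
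$$(\lambda/n)I\preceq\widehat X\preceq nI.$$
By (i), the solution $Q(P)$ of (16) of least Frobenius norm, for $\Delta=A'-A$, has norm at most $n^{5/2}\|\Delta\|/(4\lambda)$.

The map $P\mapsto Q(P)$ is smooth wherever the map in (16) is surjective. That open set contains the compact set of all $P$ with $\pi_G(P^TP)$ on the segment. Along the solution of $\dot P=Q(P)$ we have $\pi_G(P^TP)=A+s\Delta$ at time $s$. The solution therefore exists up to time $1$, and its endpoint is the required $P'$. □

Qi [14, Example 3.8] observed that nondegeneracy can fail on a chordal graph when the data are singular. Because our bound is independent of the data, it passes to the limit and shows that facial reduction removes this failure.

**Corollary 5.2** *Let $G$ be chordal with $n\ge2$, and let $A\neq0$ be partial positive semidefinite. There is a matrix $R$ of full column rank such that every $X\in\mathcal C_A$ has the form $RSR^T$ with $S\succeq0$, and*
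$$\operatorname{tr}(Z'SZ')\ge\Big(1-\cos\frac\pi n\Big)\|Z'\|^2\qquad\text{for all }Z'\in R^T\mathcal S^GR.$$
*In particular, after redundant equations are discarded, every feasible $S$ is constraint nondegenerate.*

**Proof.** Let $RR^T$, with $R$ of full column rank, be a limit point as $\epsilon\downarrow0$ of the maximum determinant completions of $A+\epsilon I$. Apply (3) and Theorem 3.3 to $X+\epsilon I$ and pass to the limit. The first gives $X\preceq nRR^T$, so $X=RSR^T$ with $S\succeq0$. The second gives the stated inequality with $Z'=R^TZR$. These matrices $Z'$ form the span of the constraint matrices for $S$. □

For some patterns the bound is also independent of $n$.

**Example 5.3** In the local correlation stress testing problem [14, Example 4.2], the diagonal and a nonempty set $C$ of entire rows and columns are prescribed. Assume that these data are partial positive definite. Every $v\notin C$ has $N^-(v)=C$, so Lemma 3.1 gives $x_v=0$ and $t_v=2y_v$. By (6) and (8), every completion satisfies $\nu(X)\ge1/2$.

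## 6 Conclusion

Qi's characterization has a quantitative form with a gap. For a graph on $n\ge2$ vertices, take the infimum of the modulus over all data with a positive definite completion and all their positive semidefinite completions. This infimum is zero if the graph is not chordal and at least $1-\cos(\pi/n)$ if it is. For prescribed zeros on a chordal graph, the induced trees determine the least modulus exactly.

We have not determined the infimum over all data for each individual chordal graph. Corollary 3.6 bounds it from below, and Example 4.4 shows that it can be smaller than the value for prescribed zeros by a factor of order $n$.

## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M.L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Programming 77 (1997), pp. 111–128.

[2] N. Boumal, V. Voroninski, and A.S. Bandeira, *Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs*, Comm. Pure Appl. Math. 73 (2020), pp. 581–608.

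[3] V. Chvátal, *On certain polytopes associated with graphs*, J. Combin. Theory Ser. B 18 (1975), pp. 138–154.

[4] G.A. Dirac, *On rigid circuit graphs*, Abh. Math. Sem. Univ. Hamburg 25 (1961), pp. 71–76.

[5] D. Drusvyatskiy, G. Pataki, and H. Wolkowicz, *Coordinate shadows of semidefinite and Euclidean distance matrices*, SIAM J. Optim. 25 (2015), pp. 1160–1178.

[6] K. Fan, O. Taussky, and J. Todd, *Discrete analogs of inequalities of Wirtinger*, Monatsh. Math. 59 (1955), pp. 73–90.

[7] M. Fiedler, *Algebraic connectivity of graphs*, Czechoslovak Math. J. 23 (1973), pp. 298–305.

[8] J.R. Gilbert, D.J. Rose, and A. Edenbrandt, *A separator theorem for chordal graphs*, SIAM J. Algebraic Discrete Methods 5 (1984), pp. 306–313.

[9] R. Grone, C.R. Johnson, E.M. Sá, and H. Wolkowicz, *Positive definite completions of partial Hermitian matrices*, Linear Algebra Appl. 58 (1984), pp. 109–124.

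[10] M. Grötschel, L. Lovász, and A. Schrijver, *Relaxations of vertex packing*, J. Combin. Theory Ser. B 40 (1986), pp. 330–343.

[11] D.P. Jacobs and V. Trevisan, *Locating the eigenvalues of trees*, Linear Algebra Appl. 434 (2011), pp. 81–88.

[12] T. Jordán and S. Tanigawa, *Rigidity of random subgraphs and eigenvalues of stiffness matrices*, SIAM J. Discrete Math. 36 (2022), pp. 2367–2392.

[13] A. Lew, E. Nevo, Y. Peled, and O.E. Raz, *On the d-dimensional algebraic connectivity of graphs*, arXiv:2205.05530, 2022.

[14] H.-D. Qi, *Positive semidefinite matrix completions on chordal graphs and constraint nondegeneracy in semidefinite programming*, Linear Algebra Appl. 430 (2009), pp. 1151–1164.

[15] Y. Sekiguchi and S. Tanigawa, *Matrix completion discriminants*, arXiv:2610.21341, 2026.

[16] S. Tanigawa, *Singularity degree of the positive semidefinite matrix completion problem*, SIAM J. Optim. 27 (2017), pp. 986–1009.
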